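# The Price of Non-Increasing Cost Weights in Adaptive Model Predictive Control of Linear Systems with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the benefit of parameter learning is lost when the quadratic cost in adaptive model predictive control (MPC) must be non-increasing, as in the stability analysis of Zhang and Shi. Each weighting matrix satisfies a Lyapunov inequality on the current uncertainty set and is measured by its trace. We show that, if learning reduces the minimum trace by a factor of at most $\kappa$, the optimal worst-case loss factor is exactly $1+\ln\kappa$. An online update of the inverse weight attains it. The matching lower bound uses plants of growing dimension. It holds for the least squares estimator of Zhang and Shi, even if all future uncertainty sets are known and the decrease is demanded only along the closed-loop trajectory. For causal rules, arbitrary nested intervals and decrease in the matrix order, a logarithmic loss already occurs with three states and one parameter. Finally, a five-state example shows that starting from the minimum-trace weight can multiply the actual closed-loop cost by an arbitrarily large factor.

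*Key words:* Adaptive model predictive control, Guaranteed cost, Linear matrix inequalities, Lower bounds

## 1 Introduction

When the model used in model predictive control (MPC) contains unknown parameters, the cost of a predicted input sequence is unknown as well. Robust MPC commonly replaces this cost by a quadratic upper bound, whose weighting matrix solves a Lyapunov inequality for every model in an uncertainty set [2, 3]. The bound serves both as a performance guarantee and as a Lyapunov function. It can be very conservative when the set is large, which motivates adaptive MPC, where the set is reduced from measured data [4, 5, 6].

Adaptive schemes differ in how new information enters the cost. The methods in [5, 6] enforce the constraints robustly and minimize a nominal cost. Zhang and Shi [1] instead recompute the robust weight of [3] as their recursive least squares (RLS) uncertainty set shrinks. To prove stability, they require that an update does not increase the cost [1, Assumption 11], and they add this requirement to the linear matrix inequality (LMI) problem for the new weight [1, Remark 12]. A different compatibility condition between consecutive weights appears in the recent work [7]. The requirement in [1] can always be met by keeping the old weight. To our knowledge, the loss that it causes has not been quantified.

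In this work, we determine this loss exactly. Let $c_k$ be the smallest trace of a weight that is valid at time $k$. We show that non-increasing trace bounds $b_0,\dots,b_L$ can be met online whenever

$$\sum_{k=0}^{L-1}\frac{c_k-c_{k+1}}{b_k}+\frac{c_L}{b_L}\le 1 .$$

Conversely, if a strictly decreasing sequence violates this inequality, the bounds cannot be met on some plant with $2L+4$ states whose minimum traces are arbitrarily close to that sequence. The upper bound holds under the strongest reading of [1, Assumption 11]. The lower bound holds for the estimator of [1], under only the scalar inequality used in its stability proof. Hence the optimal worst-case loss factor is $1+\ln\kappa$ when $c_0/c_L\le\kappa$. It also follows that a design which starts from the minimum-trace weight can guarantee no reduction of the trace at all.

Two small families of plants complement this result. The first has three states and one parameter, and gives a logarithmic lower bound for causal rules that decrease the weight in the matrix order along arbitrary nested intervals. The second has five states, and shows that a minimum-trace initial weight can cause an unbounded loss in the actual closed-loop cost.

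Several ingredients are known. Adding inverse matrices is the parallel addition of [8], and the convexity of Lyapunov inequalities in the inverse weight is used in [2, 9]. Spending a unit budget gradually is the main idea of one-way trading [10] and online booking [11], and our discrete loss factor is the expression that appears in [11]. Online allocation over the semidefinite cone is studied in [12]. The closest lower bound known to us is the logarithmic one of [13], for streaming algorithms that maintain monotone inner and outer ellipsoids of a polytope. In trading and booking the loss comes from not knowing the future, whereas our main lower bound persists with full foresight.

Section 2 states the problem. Section 3 gives the weight update, and Section 4 proves the lower bounds. The closed-loop example is solved in Section 5, and Section 6 contains concluding remarks.

## 2 Problem Formulation

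### 2.1 Notation

We write $\|x\|_W^2=x^{\rm T}Wx$, and $\|x\|$ is the Euclidean norm. The symbol $\preceq$ denotes the semidefinite order, $\mathtt{col}(\cdot)$ stacks vectors, and $\mathbf 1$ is the vector of ones. Coordinate vectors are written $e_j$, or $e_p$ for a coordinate named $p$. The corresponding diagonal entry of $W$ is $W_{pp}$. A superscript $+$ marks the value at the next time instant.

### 2.2 Problem setup

As in [1], consider

$$x_{k+1}=A(\theta)x_k+B(\theta)u_k,\qquad u_k=Kx_k+v_k, \tag{1}$$

where $A$ and $B$ are affine in $\theta\in\mathbb R^{n_\theta}$. The true parameter $\theta^*$ lies in the unit ball $\Theta_0$. Let $\mathbf v$ collect $N$ future values of $v$, let $E$ select its first block, and let $T$ shift it forward and append a zero. The vector $\xi=\mathtt{col}(x,\mathbf v)$ is then predicted by $\xi^+=\Psi(\theta)\xi$, with stage cost $\|\xi\|_{\bar Q}^2$, where

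$$\Psi(\theta)=\begin{bmatrix}A(\theta)+B(\theta)K&B(\theta)E\\0&T\end{bmatrix},\qquad \|\xi\|_{\bar Q}^2=\|x\|_Q^2+\|Kx+E\mathbf v\|_R^2,$$

and $Q,R\succ0$.

**Definition 1.** A matrix $W\succ0$ is *admissible* for a set $\Theta$, written $W\in\mathcal W(\Theta)$, if

$$W\succeq\Psi(\theta)^{\rm T}W\Psi(\theta)+\bar Q\quad\text{for all }\theta\in\Theta. \tag{2}$$

This is condition (23) of [1]. We assume that $\mathcal W(\Theta_0)$ is nonempty, so that $A(\theta)+B(\theta)K$ is quadratically stable.

An estimator supplies nested sets $\Theta_0\supseteq\Theta_1\supseteq\cdots$ containing $\theta^*$. At time $k$ the controller selects $W_k\in\mathcal W(\Theta_k)$; these objects carry the index $k+1$ in [1]. It then minimizes $\|\mathtt{col}(x_k,\mathbf v)\|_{W_k}^2$ subject to the state and input constraints on the predictions, which do not involve $W_k$. Denote the minimizer by $\mathbf v_k^*$ and the optimal value by $J_k^*$, and let $\bar\xi_k=\mathtt{col}(x_k,T\mathbf v_{k-1}^*)$.

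Assumption 11 of [1] can be read in a strong or a weak form:

$$W_k\preceq W_{k-1}, \tag{3a}$$

$$\|\bar\xi_k\|_{W_k}^2\le\|\bar\xi_k\|_{W_{k-1}}^2. \tag{3b}$$

Condition (3a) implies (3b), and (3b) is what the stability proof in [1] uses. If the shifted sequence is always feasible, (2) and (3b) give $J_{k+1}^*\le J_k^*-\|x_k\|_Q^2-\|u_k\|_R^2$. Therefore

$$\sum_{i\ge k}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)\le J_k^*\le\|\bar\xi_k\|^2\operatorname{tr}W_k,\qquad k\ge1. \tag{4}$$

The objective of the LMI problem is left open in [1]. We use the trace and discuss other choices in Remark 12. Let $c_k$ be the minimum trace over $\mathcal W(\Theta_k)$. The sequence $c_k$ is non-increasing, and our goal is to keep $\operatorname{tr}W_k/c_k$ small under (3).

The main lower bound uses two estimators, both with $\theta^*=0$. Define the regressor $g_k$ by $g_k\theta=(A(\theta)-A(0))x_k+(B(\theta)-B(0))u_k$. The RLS estimator of [1] has tuning parameters $\beta>0$, $\lambda\in(0,1)$ and $K_e$. We start it at the centre of $\Theta_0$ and do not terminate it early. Its point estimate then stays at zero, and equations (4) and (9)–(11) of [1] reduce to

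$$\Theta_k=\Big\{\theta:\ \|\theta\|^2+\beta^{-1}\sum_{i=1}^k\lambda^{-i-1}\|w_i\theta\|^2\le1\Big\},\quad w_{i+1}=g_i-K_ew_i,\quad w_0=0. \tag{5}$$

The exact set-membership estimator keeps precisely the parameters that agree with the data:

$$\Theta_k=\{\theta\in\Theta_0:\ g_i\theta=0\text{ for all }i<k\}. \tag{6}$$

## 3 Update of the Weighting Matrix

This section first shows that admissible weights can be combined through their inverses. The combination is then turned into a recursion that satisfies (3a).

**Lemma 2.** *Let $\Theta\subseteq\Theta_0$ be nonempty, let $U_j\in\mathcal W(\Theta)$ be finitely many matrices, and let $\mu_j\ge0$ with $0<\sum_j\mu_j\le1$. Then $W=(\sum_j\mu_jU_j^{-1})^{-1}$ belongs to $\mathcal W(\Theta)$, and*

$$\frac1{\operatorname{tr}W}\ge\sum_j\frac{\mu_j}{\operatorname{tr}U_j}.$$

*Moreover, $\mathcal W(\Theta)$ has a unique element of minimum trace.*

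**Proof.** We have

$$\|\xi\|_W^2=\min\Big\{\sum_j\mu_j\|\xi_j\|_{U_j}^2:\ \sum_j\mu_j\xi_j=\xi\Big\}, \tag{7}$$

with the minimum attained at $\xi_j=U_j^{-1}W\xi$. For these $\xi_j$ and any $\theta\in\Theta$,

$$\|\xi\|_W^2\ge\sum_j\mu_j\|\Psi(\theta)\xi_j\|_{U_j}^2+\sum_j\mu_j\|\xi_j\|_{\bar Q}^2\ge\|\Psi(\theta)\xi\|_W^2+\|\xi\|_{\bar Q}^2 .$$

The last step uses (7), the Cauchy–Schwarz inequality and $\sum_j\mu_j\le1$. Hence $W$ is admissible.

Let $\tau=\sum_j\mu_j/\operatorname{tr}U_j$. Taking $\xi_j=\xi/(\tau\operatorname{tr}U_j)$ in (7) gives $W\preceq\tau^{-2}\sum_j\mu_jU_j/(\operatorname{tr}U_j)^2$. Thus $\operatorname{tr}W\le1/\tau$.

Fix $\theta\in\Theta$. Every admissible matrix dominates the solution of the Lyapunov equation for $\Psi(\theta)$ and $\bar Q$, which is positive definite because $Q,R\succ0$. So $\mathcal W(\Theta)$ is closed and the minimum trace is attained. If $U\ne U'$ were two minimizers, the identity

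$$\tfrac12(U+U')-2(U^{-1}+U'^{-1})^{-1}=\tfrac12(U-U')(U+U')^{-1}(U-U')$$

would give an admissible matrix of smaller trace. ∎

From now on, $U_k$ denotes the minimum-trace element of $\mathcal W(\Theta_k)$. Given target bounds $b_0\ge b_1\ge\cdots>0$, we propose the update

$$W_k^{-1}=W_{k-1}^{-1}+\mu_kU_k^{-1},\qquad \mu_k=c_k\Big(\frac1{b_k}-\frac1{b_{k-1}}\Big), \tag{8}$$

initialized by $W_{-1}^{-1}=0$ and $1/b_{-1}=0$. Each step solves one LMI problem, which contains no monotonicity constraint. The target $b_k$ need not be chosen before time $k$.

**Theorem 3.** *For any plant and any nested sets $\Theta_0,\dots,\Theta_L$, suppose that*

$$\sum_{k=0}^{L-1}\frac{c_k-c_{k+1}}{b_k}+\frac{c_L}{b_L}\le1. \tag{9}$$

*Then the weights (8) are admissible, satisfy (3a), and obey $\operatorname{tr}W_k\le b_k$ for $0\le k\le L$.*

**Proof.** Summation by parts shows that the left side of (9) equals $\sum_{k=0}^L\mu_k$. Since the sets are nested, $U_j\in\mathcal W(\Theta_k)$ for $j\le k$. Lemma 2 gives $W_k\in\mathcal W(\Theta_k)$ and $1/\operatorname{tr}W_k\ge\sum_{j\le k}\mu_j/c_j=1/b_k$. Finally, $\mu_k\ge0$ implies (3a). ∎

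**Remark 4.** One schedule that needs no prior information is $b_k=b(c_k)$, where

$$b(c)=\tfrac c2\big(2+\ln(c_0/c)\big)^2 .$$

This function is increasing on $(0,c_0]$, so the left side of (9) is at most $\int_0^{c_0}dc/b(c)=1$. The resulting initial weight is $2U_0$, which produces the same first input as $U_0$.

## 4 Lower Bounds

We now show that (9) cannot be relaxed. In the plant below, a small trace at time $k$ requires a small weight on one coordinate $y_k$. Monotonicity prevents these weights from being restored later, while the remaining uncertainty forbids all of them from being small together.

### 4.1 Construction of the plant

Fix $L\ge1$, numbers $\bar c_0>\dots>\bar c_L>\bar c_{L+1}=0$, and targets $b_0\ge\dots\ge b_L>0$. Put

$$a_j=\bar c_j-\bar c_{j+1},\qquad \sigma_j=\frac{a_j}{b_j},\qquad \sigma=\sum_{j=0}^L\sigma_j,\qquad \zeta_k=\sum_{j<k}\sigma_je_j\in\mathbb R^{L+1}.$$

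Thus $\sigma$ is the left side of (9) for the sequence $\bar c_k$. Fix also the horizon $N$ and the tuning of the estimator.

We use two small constants. First $\delta\in(0,\frac12)$ is chosen, and we set

$$r=(1-\delta)^{1/4},\qquad \Delta=(1+\sqrt\delta)^{L+1}r^{-10}.$$

Note that $\Delta\to1$ as $\delta\to0$. Then $\eta>0$ is chosen sufficiently small. The constants in $O(\eta)$ and $O(\eta^2)$ may depend on everything fixed before $\eta$, but not on the weights or inputs.

The parameter is $\theta=\mathtt{col}(\alpha,\omega,\gamma)$, with $\alpha,\omega\in\mathbb R^{L+1}$ and $\gamma\in\mathbb R$. The state is $\mathtt{col}(p,y,z,d,s)$, with $y\in\mathbb R^{L+1}$, $d\in\mathbb R^L$ and scalars $p,z,s$. Components are indexed from zero. For a switch $\chi\in\{0,1\}$, let

$$\begin{aligned}
p^+&=0,\\
y_j^+&=r\big(\omega_jy_j+\delta^{-1}\sqrt{a_j}\,\alpha_jp\big)+\chi\eta\sigma_j\sum_{i=j}^{L-1}d_i,\qquad 0\le j\le L,\\
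z^+&=r\gamma\,\mathbf 1^{\rm T}y,\\
d_0^+&=0,\qquad d_i^+=\eta^2d_{i-1},\qquad 1\le i<L,\\
s^+&=\eta^{-2L}\sum_{i=0}^{L-1}\alpha_id_i+u.
\end{aligned} \tag{10}$$

The constraint is $|u|\le\eta^{2L}$, and $K=0$. With $q=\eta^{4L+2}$, the penalties are $Q=qI+r^2\delta^2e_ze_z^{\rm T}$ and $R=q$. The true parameter is zero. Initially $d_0=1$ and all other states vanish. Two cases are treated together.

**Case (1):** $\chi=1$, the sets are the RLS sets (5), and the weights must satisfy (3b).

**Case (2):** $\chi=0$, the sets are the exact sets (6), and the weights must satisfy (3a).

Along every run $p=z=0$. At time $k<L$ we have $d=\eta^{2k}e_k$, and $d=0$ at time $L$. At times $1\le k\le L$ we have $y=\chi\eta^{2k-1}\zeta_k$. The state $s$ and all planned inputs have modulus at most $\eta^{2L}$. Regarding $\zeta_k$ as a vector supported on the $y$-coordinates, we obtain in Case (1)

$$\eta^{1-2k}\bar\xi_k=\zeta_k+O(\eta),\qquad 1\le k\le L. \tag{11}$$

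The next lemma shows that the estimator learns one component of $\alpha$ per step. Define

$$\Omega_k=\{\theta\in\Theta_0:\ \alpha_0=\dots=\alpha_{k-1}=0\}.$$

**Lemma 5.** *For small $\eta$ and $0\le k\le L$, we have $r\Omega_k\subseteq\Theta_k$, and every point of $\Theta_k$ is within $O(\eta^2)$ of $\Omega_k$.*

**Proof.** For $i<L$ and $\theta\in\Theta_0$, the $s$-component of $g_i\theta$ is $\eta^{2i-2L}\alpha_i$. Its other components are $O(\eta)$ in Case (1) and zero in Case (2). Hence $\Theta_k=\Omega_k$ in Case (2).

In Case (1), a point $\theta\in r\Omega_k$ has $w_i\theta=O(\eta)$ for $i\le k$. Since $r<1$, it satisfies (5) for small $\eta$. Conversely, $\theta\in\Theta_k$ gives $\|w_i\theta\|\le\sqrt\beta$ for $i\le k$. Then $g_i\theta=w_{i+1}\theta+K_ew_i\theta$ is bounded independently of $\eta$ for $i<k$, so $\alpha_i=O(\eta^2)$. Setting these components to zero gives a point of $\Omega_k$. ∎

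### 4.2 Properties of the admissible weights

**Lemma 6.** *Let $\eta$ be small and $W\in\mathcal W(\Theta_k)$ with $k\le L$. Let $Y$ be $\delta^{-2}$ times the $y$-block of $W$. Then, for all $t\in\mathbb R$,*

$$\|y+te_j\|_Y^2\le(1+\sqrt\delta)\big(\|y\|_Y^2+t^2Y_{jj}\big)\quad\text{whenever }y_j=0, \tag{12a}$$

$$r^4a_jY_{jj}\le W_{pp}\quad\text{for }j\ge k, \tag{12b}$$

$$\|y\|_Y^2\ge r^6(\mathbf 1^{\rm T}y)^2\quad\text{for all }y. \tag{12c}$$

**Proof.** We apply (2) to parameters with a single nonzero component, equal to $r$. Those used below lie in $\Theta_k$ by Lemma 5.

Take $\omega_j=r$ and $\xi$ supported on the $y$-coordinates. This gives $\|y\|_Y^2\ge(1-\delta)Y_{jj}y_j^2$ for all $y$. If $y_j=0$, apply this inequality to $e_j+\tau y$ to get

$$\delta Y_{jj}+2\tau\,e_j^{\rm T}Yy+\tau^2\|y\|_Y^2\ge0\quad\text{for all }\tau.$$

Hence $(e_j^{\rm T}Yy)^2\le\delta Y_{jj}\|y\|_Y^2$, which implies (12a).

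Taking $\alpha_j=r$ and $\xi=e_p$ gives (12b). Finally, $\gamma=r$ gives $\delta^2\|y\|_Y^2\ge r^4W_{zz}(\mathbf 1^{\rm T}y)^2$. Since $W_{zz}\ge Q_{zz}\ge r^2\delta^2$, (12c) follows. ∎

**Proposition 7.** *There is a constant $C$, depending only on $L$, $N$ and $\bar c_0,\dots,\bar c_L$, such that for small $\eta$*

$$\bar c_k/\Delta\le c_k\le\bar c_k+C\delta,\qquad 0\le k\le L.$$

*In particular, $\mathcal W(\Theta_0)$ is nonempty.*

**Proof.** Let $W$ be admissible and $y=\sum_{j\ge k}a_je_j$, so that $\mathbf 1^{\rm T}y=\bar c_k$. By (12c), repeated use of (12a), and (12b),

$$r^6\bar c_k^2\le\|y\|_Y^2\le(1+\sqrt\delta)^{L+1}\sum_{j\ge k}a_j^2Y_{jj}\le(1+\sqrt\delta)^{L+1}r^{-4}\bar c_kW_{pp}.$$

Thus $\operatorname{tr}W\ge W_{pp}\ge\bar c_k/\Delta$.

For the upper bound, put $\pi_j=\delta/L$ for $j<k$ and $\pi_j=(1-\delta)a_j/\bar c_k$ for $j\ge k$. Then $\sum_j\pi_j\le1$. Writing $\mathbf v=\mathtt{col}(v_0,\dots,v_{N-1})$, define a diagonal matrix $W$ by

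$$V(p,y)=\frac{\bar c_k}{1-\delta}\,p^2+\delta^2\sum_{j=0}^L\frac{y_j^2}{\pi_j},$$

$$\|\xi\|_W^2=V(p,y)+\delta^2z^2+\delta\|d\|^2+2qs^2+\delta\sum_{i=0}^{N-1}(i+1)v_i^2 .$$

Its trace is at most $\bar c_k+C\delta$ once $q\le\delta$.

Since $s$ does not occur on the right side of (10), we can write

$$\|\xi\|_W^2-\|\Psi(\theta)\xi\|_W^2-\|\xi\|_{\bar Q}^2=qs^2+F_{\eta,\theta}(p,y,z,d,\mathbf v).$$

Note that $q(s^+)^2=(\eta\sum_i\alpha_id_i+\eta^{2L+1}v_0)^2$. Hence, as $\eta\to0$, the coefficients of the quadratic form $F_{\eta,\theta}$ converge uniformly in $\theta\in\Theta_0$ to those of

$$\begin{aligned}F_{0,\theta}={}&V(p,y)+(1-r^2)\delta^2z^2+\delta\|d\|^2+\delta\|\mathbf v\|^2\\&-r^2\sum_j\frac{(\delta\omega_jy_j+\sqrt{a_j}\,\alpha_jp)^2}{\pi_j}-r^2\gamma^2\delta^2(\mathbf 1^{\rm T}y)^2 .\end{aligned}$$

Let $\theta\in\Omega_k$. By the Cauchy–Schwarz inequality, the $j$th fraction is at most $(\omega_j^2+\alpha_j^2)V(p,y)$, where $\alpha_j=0$ is used for $j<k$. Likewise $\delta^2(\mathbf 1^{\rm T}y)^2\le V(p,y)$. Since $\|\theta\|\le1$,

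$$F_{0,\theta}\ge(1-r^2)\big(V(p,y)+\delta^2z^2\big)+\delta\|d\|^2+\delta\|\mathbf v\|^2 .$$

The right side is positive definite and independent of $\theta$ and $\eta$. By Lemma 5 and uniform continuity in $\theta$, we get $F_{\eta,\theta}\ge0$ for all $\theta\in\Theta_k$ when $\eta$ is small. Thus $W\in\mathcal W(\Theta_k)$. ∎

### 4.3 The optimal loss factor

**Theorem 8.** *Suppose that $\bar c_0>\dots>\bar c_L>0$ and $b_0\ge\dots\ge b_L>0$ violate (9), that is, $\sigma>1$. Let $\varepsilon>0$, the horizon and the estimator tuning be arbitrary. Then $\delta$ and $\eta$ can be chosen so that the following hold for every run of (10), in both Case (1) and Case (2):*

1. *$|c_k-\bar c_k|\le\varepsilon$ for $0\le k\le L$.*
2. *Every admissible weight sequence that satisfies the monotonicity condition of that case has $\operatorname{tr}W_k>b_k$ for some $k\le L$.*

*The weights may be chosen with knowledge of all the sets.*

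**Proof.** Choose $\delta$ so small that $\Delta<\sigma$ and that Proposition 7 gives the first claim. Suppose that $\operatorname{tr}W_k\le b_k$ for all $k\le L$, and let $Y_k$ be obtained from $W_k$ as in Lemma 6. For $1\le k\le L$,

$$\|\zeta_k\|_{Y_k}^2\le\|\zeta_k\|_{Y_{k-1}}^2+O(\eta).$$

In Case (2) this follows from (3a). In Case (1) it follows from (3b) and (11), because all eigenvalues of the weights are at most $b_0$.

Let $S_k=\|\zeta_{k+1}\|_{Y_k}^2$ and $S_{-1}=0$. We have $\zeta_{k+1}=\zeta_k+\sigma_ke_k$, and component $k$ of $\zeta_k$ is zero. By (12b), $\sigma_k^2(Y_k)_{kk}\le r^{-4}\sigma_k^2b_k/a_k=r^{-4}\sigma_k$. Therefore (12a) yields

$$S_k\le(1+\sqrt\delta)\big(S_{k-1}+r^{-4}\sigma_k\big)+O(\eta),\qquad 0\le k\le L.$$

Iterating this inequality and applying (12c) to $\zeta_{L+1}$, we obtain

$$r^6\sigma^2\le S_L\le(1+\sqrt\delta)^{L+1}r^{-4}\sigma+O(\eta).$$

Hence $\sigma\le\Delta+O(\eta)$, which is false for small $\eta$. ∎

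**Corollary 9.** *Let $\kappa>1$. Consider the RLS estimator with either condition in (3), or the exact estimator with (3a).*

1. *The smallest $\rho$ for which $\operatorname{tr}W_k\le\rho c_k$, $0\le k\le L$, can be guaranteed over all plants and runs with $c_0/c_L\le\kappa$ is*
$$\rho_L(\kappa)=1+L\big(1-\kappa^{-1/L}\big).$$
*If $L$ is unrestricted, the smallest factor is $1+\ln\kappa$. Both are attained by (8) with $b_k=\rho c_k$.*
2. *For every $\varepsilon\in(0,1)$, there are a plant and an initial state with $c_1\le c_0/\kappa$ for which the choice $W_0=U_0$ forces $\operatorname{tr}W_1\ge(1-\varepsilon)c_0$.*

**Proof.** For $b_k=\rho c_k$, the left side of (9) is

$$\frac1\rho\Big(1+\sum_{k=1}^L\Big(1-\frac{c_k}{c_{k-1}}\Big)\Big)\le\frac{\rho_L(\kappa)}\rho\le\frac{1+\ln\kappa}\rho .$$

Here we used the arithmetic–geometric mean inequality and $1-e^{-t}\le t$. Theorem 3 gives the upper bounds.

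If $0<\rho<\rho_L(\kappa)$, choose $\kappa'\in(1,\kappa)$ and $\rho'$ with $\rho<\rho'<\rho_L(\kappa')$. Apply Theorem 8 to $\bar c_k=(\kappa')^{-k/L}$ and $b_k=\rho'\bar c_k$, for which $\sigma=\rho_L(\kappa')/\rho'>1$. With a small enough tolerance, $c_0/c_L\le\kappa$ and $\rho c_k\le b_k$. So $\rho$ cannot be guaranteed. Since $\rho_L(\kappa)\to1+\ln\kappa$ as $L\to\infty$, the first claim follows.

For the second claim, take $L=1$, $\bar c_0=1$, $\bar c_1=1/(2\kappa)$ and $b_1=1-\varepsilon/2$. Then $\sigma>1$ if $b_0>1$ is close enough to 1. With a small enough tolerance, Theorem 8 gives a plant with $c_0\le b_0$, $c_1\le c_0/\kappa$ and $(1-\varepsilon)c_0\le b_1$. Since $U_0$ meets the first target, $W_1$ must miss the second. ∎

**Remark 10.** Since $c_k\ge\operatorname{tr}\bar Q$, the value $\kappa=c_0/\operatorname{tr}\bar Q$ is always valid and is available offline. The exact sets change at most $n_\theta$ times, so for them the first display of the proof shows that $\rho=n_\theta+1$ also suffices. Linear growth in $n_\theta$ is necessary, because (10) has $n_\theta=2L+3$ and $\rho_L(\kappa)\to L+1$ as $\kappa\to\infty$.

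### 4.4 Plants with one unknown parameter

The dimension of (10) grows with $L$. If the future sets are unknown, a logarithmic loss occurs in fixed dimension. Call a rule *causal* if, for a given plant, $W_k$ is a function of $\Theta_0,\dots,\Theta_k$. Consider

$$y_1^+=Gu,\qquad y_2^+=G\theta u,\qquad z^+=G(y_2-\theta y_1), \tag{13}$$

with $\Theta_0=[-1,1]$, $Q=I$, $R=1$, $K=0$, $N=1$ and $G=4^{L+2}$.

**Theorem 11.** *For every causal rule that produces admissible weights for (13) satisfying (3a), there are nested intervals $\Theta_0,\dots,\Theta_L$ such that*

$$\max_{k\le L}\frac{\operatorname{tr}W_k}{c_k}\ge\frac{L+1}{7.2}\ge\frac1{20}\ln\frac{c_0}{c_L}.$$

**Proof.** We use $\Theta_k=[m_k-h_k,m_k+h_k]$, where $h_k=4^{-k}$, $m_0=0$ and $m_{k+1}=m_k\pm\frac34h_k$. These intervals are nested for any choice of signs.

On $\Theta_k$ we have $(y_2-\theta y_1)^2\le2(y_2-m_ky_1)^2+2h_k^2y_1^2$. Substitution into (2) then shows that the form

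$$\|\xi\|^2+2G^2\big((y_2-m_ky_1)^2+h_k^2y_1^2\big)+\big(2G^2+4G^4h_k^2\big)u^2$$

is admissible. Its trace is at most $4+6G^2+4G^4h_k^2$. Conversely, apply (2) twice, starting from $e_u$ and using one endpoint of $\Theta_k$ and then the other. This gives $W_{uu}\ge4G^4h_k^2$ for every admissible $W$. Since $Gh_k\ge16$,

$$4G^4h_k^2\le c_k\le4.05\,G^4h_k^2. \tag{14}$$

Let $Y_k$ be the $(y_1,y_2)$-block of $W_k$, let $n(\theta)=\mathtt{col}(-\theta,1)$, and define the nonnegative quadratic polynomial

$$f_k(\theta)=G^2n(\theta)^{\rm T}Y_k^{-1}n(\theta).$$

It has three properties.

- By (3a), $f_{k+1}\ge f_k$ everywhere.
- By (2), $Y_k\succeq G^2n(\theta)n(\theta)^{\rm T}$ for $\theta\in\Theta_k$. Hence $f_k\le1$ on $\Theta_k$.
- Its leading coefficient $\ell_k=G^2(Y_k^{-1})_{11}$ is at least $G^4/\operatorname{tr}W_k$. Indeed, (2) and the Cauchy–Schwarz inequality give $(W_k)_{uu}\ge G^2\|\mathtt{col}(1,m_k)\|_{Y_k}^2\ge G^2/(Y_k^{-1})_{11}$.

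The average of the two values $f_k(m_k\pm\frac34h_k)$ is $f_k(m_k)+\frac9{16}\ell_kh_k^2$. After the rule has produced $W_k$, choose the sign in $m_{k+1}$ that gives the larger value. Then

$$1\ge f_L(m_{L+1})\ge\frac9{16}\sum_{k=0}^L\ell_kh_k^2\ge\frac1{7.2}\sum_{k=0}^L\frac{c_k}{\operatorname{tr}W_k},$$

which proves the first inequality. By (14), $c_0/c_L\le16^{L+1}$, and $7.2\ln16<20$ gives the second. ∎

These intervals are not claimed to come from (5). Each shares an endpoint with its predecessor, so they can arise in set-membership identification from measurements of $\theta^*$ with error at most one.

**Remark 12.** Theorems 3, 8 and 11 also hold with the largest eigenvalue in place of the trace, and with $U_k$ any minimizer. The estimate in Lemma 2 needs only a monotone norm, and the largest eigenvalue lies between every diagonal entry and the trace.

The lower bounds do rely on a single quadratic cost chosen by a fixed criterion. They do not cover schemes such as [2], which optimize the weight for the current state. Nor do they cover the composite function of [9], which here is the minimum of $\xi^{\rm T}(\sum_{j\le k}\mu_jU_j^{-1})^{-1}\xi$ over probability vectors $\mu$. By Lemma 2, this function decreases along predictions by at least the stage cost. It is also non-increasing in $k$ and at most $\|\xi\|_{U_k}^2$. It therefore avoids the loss, but the MPC problem is then no longer a quadratic program.

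## 5 A Closed-Loop Example

The preceding results concern the guaranteed cost. This section solves an example in which monotonicity also changes the realized cost. For $M\ge3$ and $G=2M^4$, consider

$$\begin{gathered}p^+=0,\qquad y_1^+=(1+G\theta_1)p,\qquad y_2^+=u,\\ z^+=y_2+\theta_2y_1,\qquad s^+=M(y_1+u).\end{gathered} \tag{15}$$

Let $Q=I$, $R=1$, $K=0$, $N=1$, $\theta^*=0$ and $x_0=e_p$, and suppose that no constraint is active. The estimator is either (6), or (5) with $\beta\lambda^2\le1$. The latter includes the tuning $\beta=0.15$, $\lambda=0.5$ used in [1]. Let $J_{\rm cl}$ denote the total closed-loop cost.

**Proposition 13.** *If $W_0=U_0$, every admissible weight sequence satisfying (3b) gives $J_{\rm cl}\ge(M-1)^2$. The recursion in (8) with $\mu_0=\mu_1=\frac12$, and $\mu_k=0$ afterwards, is admissible, satisfies (3a) and gives $J_{\rm cl}<16$.*

**Proof.** Since $g_0\theta=G\theta_1e_{y_1}$, the set $\Theta_1$ contains $(0,\pm1)$, and $|G\theta_1|\le1$ on it. Put $H_k=\max_{\theta\in\Theta_k}|1+G\theta_1|$. Then $H_0=1+G$ and $1\le H_1\le2$.

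We first compute $U_0$ and $U_1$. For $t>0$ and $k\in\{0,1\}$, define $P_k(t)$ by

$$\begin{aligned}\|\xi\|_{P_k(t)}^2={}&\big(1+H_k^2(2+M^2+t)\big)p^2+(2+t)y_1^2+(2+t^{-1})y_2^2\\&+z^2+s^2+M^2(y_1+u)^2+(3+t^{-1})u^2 .\end{aligned}$$

Substitution into (2) shows that $P_k(t)\in\mathcal W(\Theta_k)$, because $(y_2+\theta_2y_1)^2\le(1+t)y_1^2+(1+t^{-1})y_2^2$.

Conversely, let $W\in\mathcal W(\Theta_k)$ and write $W_{y_1y_1}=2+M^2+t$. Since $W\succeq I$, (2) gives $\|\xi\|_W^2\ge\|\xi\|^2+\|\Psi(\theta)\xi\|^2$. Apply this to $\xi=e_{y_1}\pm\tau(e_{y_2}+\nu e_s)$ with $\theta=(0,\pm1)$, and average over the sign. For all $\tau>0$ and $\nu\in\mathbb R$, we get

$$t+\tau^2\|e_{y_2}+\nu e_s\|_W^2\ge2\tau+\tau^2(2+\nu^2).$$

Small $\tau$ shows that $t>0$, and $\tau=t$ gives $\|e_{y_2}+\nu e_s\|_W^2\ge2+\nu^2+t^{-1}$. Taking $\nu=0$ and $\nu=M$, and using $\Psi(\theta)e_u=e_{y_2}+Me_s$, we obtain

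$$W_{y_2y_2}\ge2+t^{-1},\qquad W_{uu}\ge3+M^2+t^{-1}. \tag{16}$$

Also $W_{pp}\ge1+H_k^2W_{y_1y_1}$ and $W_{zz},W_{ss}\ge1$. Hence $\operatorname{tr}W\ge\operatorname{tr}P_k(t)$, and the latter equals $(1+H_k^2)t+2/t$ plus a constant. By the uniqueness in Lemma 2,

$$U_k=P_k(t_k),\qquad t_k=\sqrt{2/(1+H_k^2)}.$$

Any positive multiple of $U_0$ therefore gives $u_0=0$ and $\bar\xi_1=e_{y_1}$.

Suppose that $W_0=U_0$. Condition (3b) gives $(W_1)_{y_1y_1}\le2+M^2+t_0$, so (16) gives $(W_1)_{uu}\ge1/t_0$. The minimizing input is $u_1=-(W_1)_{uy_1}/(W_1)_{uu}$. Since $t_0\le1/(\sqrt2M^4)$ and $M\ge3$,

$$u_1^2\le\frac{(W_1)_{y_1y_1}}{(W_1)_{uu}}\le(3+M^2)t_0\le M^{-2}.$$

At time 2 we thus have $s=M(1+u_1)\ge M-1$, and so $J_{\rm cl}\ge(M-1)^2$.

The proposed weights are admissible by Lemma 2. They satisfy (3a), $W_0=2U_0$ and $W_1\preceq2U_1$. Using the candidate $u=-1$ and $\sqrt{2/5}\le t_1\le1$, we get $J_1^*\le2(5+t_1+t_1^{-1})<15$. The stage cost at time 0 is 1, so (4) gives $J_{\rm cl}<16$. ∎

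Table 1 compares the designs. Starting from $U_0$, no update allowed by (3b) is asymptotically better than applying zero input. Doubling the initial weight leaves the first input unchanged and makes a bounded cost possible.

| Design | $J_{\rm cl}$ |
|---|---|
| Zero input | $M^2+2$ |
| $W_0=U_0$, any admissible update satisfying (3b) | at least $(M-1)^2$ |
| Recursion (8) with $\mu_0=\mu_1=\frac12$ | less than $16$ |

*Table 1. Closed-loop cost for the plant (15).*

## 6 Conclusion

We have determined the worst-case price of requiring non-increasing quadratic weights in adaptive MPC. Measured by the trace, it is exactly $1+\ln\kappa$ when learning can reduce the minimum trace by a factor $\kappa$. One recursion for the inverse weight attains this value. For the RLS estimator of [1], neither foresight nor restricting the requirement to the closed-loop trajectory lowers it. The example shows that leaving no slack in the initial weight can also harm the realized cost without bound.

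The sharp constant was obtained with plants of growing dimension and widely separated scales. The optimal constant in a fixed dimension remains open. So does the question of whether the loss is unbounded in a fixed dimension when the sets come from the RLS estimator.
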